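\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[A de Finetti theorem for universal portfolios]{A de Finetti theorem for universal portfolios in stochastic portfolio theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Averaging functionally generated portfolios over a prior, in the manner of Cover, gives a strategy whose wealth does not change when two consecutive loops of the market weights are interchanged. We prove a converse. Consider, in continuous time, a long-only strategy whose weights and wealth depend continuously on the path of the market weights and its quadratic variation, and which holds at most half of its wealth in a stock that makes up almost the whole market. Then three properties are equivalent: the wealth is invariant under the interchange of loops; it is a function of the current market weights and the occupation measure of volatility, as in Fernholz's master formula; the strategy is a Cover mixture of portfolios generated by weakly twice differentiable functions. The prior is unique, and for no number of stocks can the constant one half be increased. In discrete time, loop invariance characterizes mixtures of arbitrary portfolio maps. There no regularity is needed, and any constant below one will do.
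\end{abstract}
\maketitle

\section{Introduction}

Cover's universal portfolio \cite{C91} spreads the initial capital over all constant rebalanced portfolios and never moves money between them. Fernholz and Karatzas \cite{FK09} asked how this idea is related to stochastic portfolio theory \cite{F02}, whose basic objects are the portfolios generated by a function $G$ of the market weights $\mu=(\mu^1,\dots,\mu^d)$. Wong \cite{W15u}, in discrete time, and Cuchiero, Schachermayer and Wong \cite{CSW19}, in continuous time, answered with a construction: choose a prior $\nu$ on generating functions and average. By Fernholz's master formula, the resulting wealth relative to the market is
\begin{equation}\label{eq:intro}
V_T=\int \frac{G(\mu_T)}{G(\mu_0)}\exp\Big(-\int_0^T\sum_{i,j}\frac{D^{ij}G(\mu_t)}{2G(\mu_t)}\,d[\mu^i,\mu^j]_t\Big)\,\nu(dG).
\end{equation}
Later work has enlarged the class of portfolios by means of rough paths \cite{ACLP23} and has developed the construction within F\"ollmer's calculus \cite{HS25}.

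All these results lead from a prior to a strategy. They do not tell us whether \eqref{eq:intro} is one of many ways to combine the two theories, or whether something singles it out. This paper goes in the opposite direction, from a strategy to a prior.

\subsection{Summary of the main results}

For sufficiently regular priors, the strategy \eqref{eq:intro} has two properties which can be stated without mentioning priors or generating functions. It is \emph{robust}: its weights and wealth are continuous in the pair $(\mu,[\mu])$ for the uniform topology. It is also \emph{exchangeable}: if the market weights run through two consecutive loops from the same point, then the order of the loops has no effect on the wealth at any later time. The second property is the counterpart, for state dependent portfolios, of the invariance of Cover's wealth under permutations of the trading days.

Subject to a boundary condition, these two properties force the form \eqref{eq:intro}. The following statement summarizes Theorem \ref{th:main} and Proposition \ref{prop:sharp}.

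\begin{theorem}\label{th:intro}
Let $d\ge2$ and consider a robust, self-financing, long-only strategy in continuous time. Assume that, for some $\eta>0$, it never holds more than half of its wealth in a stock of market weight at least $1-\eta$. Then the following are equivalent.
\begin{enumerate}
\item[(i)] The strategy is exchangeable.
\item[(ii)] It has a master formula: $V_T$ is a function of $\mu_T$ and of the matrix-valued measure $\int_0^T\delta_{\mu_t}\,d[\mu]_t$.
\item[(iii)] It is of the form \eqref{eq:intro}, for a prior $\nu$ on generating functions that are twice differentiable in the weak sense of Definition \ref{def:rgf}.
\end{enumerate}
With the normalization $G(\mu_0)=1$ the prior is unique. If one half is replaced by any larger number, then {\rm(ii)} no longer implies {\rm(iii)}, for any $d\ge2$.
\end{theorem}

In (i) the strategy may depend on time and on the whole past. Cover's averaging and Fernholz's gradient structure both appear only in the conclusion. We add four complements.
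\begin{itemize}
\item Under the assumptions of Theorem \ref{th:intro}, the prior of an exchangeable strategy is carried by concave functions exactly when the strategy never loses to the market over a loop. Smoothness of the generating functions can also be read off the wealth. Under uniform H\"older bounds, Cover's theorem for the support of the prior follows (Corollaries \ref{cor:prior} and \ref{cor:cover}).
\item In \cite{CSW19} functionally generated portfolios are described, informally, as the largest Markovian class that can be treated pathwise without rough paths. We prove a version of this: a continuous long-only portfolio map has a robust wealth if and only if it is generated by a $C^2$ function (Corollary \ref{cor:maps}). No boundary condition is needed here.
\item The continuous time universal portfolios of \cite{CSW19} do not themselves satisfy the boundary condition. However, on any given compact part of the simplex each of them agrees with a universal portfolio that does (Proposition \ref{prop:local}).
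\item In discrete time, (i) characterizes the mixtures of arbitrary long-only portfolio maps, with no regularity assumption and with any constant below one in place of one half (Theorem \ref{th:discrete}).
\end{itemize}

The proof uses the num\'eraire portfolio. We construct a market in which the given strategy is the num\'eraire portfolio and whose weights return again and again to their starting point. Nondegenerate diffusions do not do this when $d\ge3$, but a model-free strategy is defined in every market, so we may let the weights move along line segments. The boundary condition keeps them away from the vertices of the simplex, and one half is the critical value because it corresponds to a Bessel process of dimension two. De Finetti's theorem, applied to the successive loops, produces a random multiplicative functional of paths. Robustness then forces this functional to have Fernholz's form.

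The closest characterization in portfolio theory that we know of is due to Pal and Wong \cite{PW16}. They show that a portfolio \emph{map} which never loses over a loop is generated by a concave function. Their theorem does not cover strategies that depend on the past, such as universal portfolios. Applying de Finetti's theorem to loops is the method of Diaconis and Freedman \cite{DF80} for recurrent processes on a countable set, and our discrete time theorem is an adaptation of theirs; see \cite{R03} for a reversible version. The use of exchangeability to represent harmonic functions on semigroups appears in \cite{Re85,DS87}. The implication (ii)$\Rightarrow$(iii) can be viewed as an analogue of Widder's theorem \cite{Wi63} in which an occupation measure plays the role of time; a calculus for such functionals is developed in \cite{TD23}. The threshold one half matches the integral condition in Wong's theorem on maximal portfolios \cite{W15o}. Our counterexamples are built from the additively generated strategies of Karatzas and Ruf \cite{KR17}.

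Section \ref{sec:fact} contains the part of the argument that is common to discrete and continuous time. Section \ref{sec:disc} treats discrete time and Section \ref{sec:cont} continuous time. The form of de Finetti's theorem that we need is proved in the Appendix.

\section{Exchangeable strategies and the num\'eraire portfolio}\label{sec:fact}

\subsection{Paths and strategies}
Fix $d\ge2$. Let $\Delta$ be the open unit simplex of $\R^d$, with closure $\bar\Delta$ and vertices $e_1,\dots,e_d$. We fix the initial market weights $o\in\Delta$. Quotients of vectors are taken componentwise, and
\[
\rho(x,y)=\sum_{i=1}^d|\log(x^i/y^i)|.
\]

Paths in $\Delta$ are defined in Section \ref{sec:disc} for discrete time and in Section \ref{sec:def} for continuous time. In both cases we write $\gamma\gamma'$ for the concatenation of two paths, and at each point there is a \emph{trivial} path of duration zero. A \emph{history} is a path starting at $o$. A \emph{loop} at $x$ is a path from $x$ to $x$. We write $\sigma_{xy}$ for the direct path from $x$ to $y$. It is a single step in discrete time and a straight segment in continuous time, and it is trivial if $x=y$.

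A strategy assigns to each history $\alpha$ portfolio weights $\pi(\alpha)\in\bar\Delta$ and a relative wealth $V(\alpha)>0$, with $V=1$ on the trivial history. In both settings the absence of short sales will give
\begin{equation}\label{eq:harnack}
|\log V(\alpha\sigma_{xy})-\log V(\alpha)|\le\rho(x,y).
\end{equation}

\begin{definition}
A strategy is \emph{exchangeable} if
\[
V(\alpha\ell\ell'\gamma)=V(\alpha\ell'\ell\gamma)
\]
for every history $\alpha$, all loops $\ell,\ell'$ at its endpoint and every path $\gamma$ starting there. It \emph{never loses on loops} if always $V(\alpha\ell)\ge V(\alpha)$. It is \emph{$\kappa$-capped} if there is $\eta>0$ such that $\pi^i(\alpha)\le\kappa$ whenever $\alpha$ ends at a point $x$ with $x^i\ge1-\eta$.
\end{definition}

In the rest of this section, either time is continuous and $S=\Delta$, or time is discrete and all paths lie in a countable set $S\ni o$, with the discrete topology. In both cases the paths form a Polish space on which concatenation and $V$ are continuous, and $\sigma_{xy}$ is continuous in $(x,y)$.

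\subsection{Return measures}
Suppose that the market weights are a martingale, and use $V$ as a density to change the measure. In the new market $V$ is the num\'eraire portfolio. The next definition expresses that this market returns to $o$ with probability one.

\begin{definition}\label{def:return}
\emph{Return measures} for $V$ are sub-probability measures $P_x$, $x\in S$, on the paths from $x$ to $o$, together with a sub-probability measure $P$ with full support on the loops at $o$, such that
\begin{equation}\label{eq:return}
V(\alpha)=\int V(\alpha\beta)\,P_x(d\beta),\qquad V(s)=\int V(s\ell)\,P(d\ell)
\end{equation}
for all histories $\alpha$ ending at $x$ and all loops $s$ at $o$.
\end{definition}

We shall combine return measures with the following consequence of de Finetti's theorem.

\begin{proposition}\label{prop:deF}
Let $P$ be a sub-probability measure with full support on a Polish space $L$. Let $f_k:L^k\to[0,\infty)$, $k\ge0$, be continuous and symmetric, with $f_0=1$ and $f_k=\int f_{k+1}(\,\cdot\,,\ell)P(d\ell)$. Then on some probability space there is a jointly measurable family $(Z_\ell)_{\ell\in L}$ of nonnegative random variables with these properties.
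\begin{enumerate}
\item[(a)] The map $\ell\mapsto Z_\ell$ is continuous in $L^p$ for all $p<\infty$, and $\E[Z_{\ell_1}\cdots Z_{\ell_k}]=f_k(\ell_1,\dots,\ell_k)$.
\item[(b)] If $Y,Y'\ge0$, $\E Y'<\infty$ and $\E[YZ_{\ell_1}\cdots Z_{\ell_k}]\le\E[Y'Z_{\ell_1}\cdots Z_{\ell_k}]$ for all $k\ge0$ and all $\ell_1,\dots,\ell_k$, then $Y\le Y'$ a.s.
\end{enumerate}
\end{proposition}

\subsection{Factorization}

\begin{definition}
A \emph{factorization} of $V$ consists of nonnegative random variables $z(\gamma)$, indexed by paths, and $G(x)$, $x\in S$, with the following properties.
\begin{enumerate}
\item[(F1)] We have $z(\gamma\gamma')=z(\gamma)z(\gamma')$ and $z(\sigma_{ox})=1$ a.s., and $\gamma\mapsto z(\gamma)$ is continuous in $L^p$ for all $p<\infty$.
\item[(F2)] We have $|\log G(x)|\le\rho(o,x)$ a.s., and $V(\alpha)=\E[z(\alpha)G(x)]$ for every history $\alpha$ ending at $x$.
\item[(F3)] If $Y,Y'\ge0$, $\E Y'<\infty$ and $\E[z(s)Y]\le\E[z(s)Y']$ for all loops $s$ at $o$, then $Y\le Y'$ a.s.
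\end{enumerate}
\end{definition}

By (F1) and (F2), for every loop $s$ at $o$ and every path $\gamma$ from $x$ to $y$,
\begin{equation}\label{eq:key}
V(s\sigma_{ox}\gamma)=\E[z(s)z(\gamma)G(y)].
\end{equation}
Together with (F3), this turns linear relations satisfied by $V$ after every history into almost sure relations for $z$ and $G$. Note that (F3) also applies to equalities and, by separating positive and negative parts, to signed variables in $L^2$.

\begin{lemma}\label{lem:fact}
An exchangeable strategy with return measures has a factorization.
\end{lemma}

\begin{proof}
Apply Proposition \ref{prop:deF} to the space $L$ of loops at $o$ and to $f_k(\ell_1,\dots,\ell_k)=V(\ell_1\cdots\ell_k)$. Write $Z(\ell)=Z_\ell$. On expanding $\E(Z(\ell\ell')-Z(\ell)Z(\ell'))^2$, each of the three moments equals $V(\ell\ell'\ell\ell')$. Hence $Z(\ell\ell')=Z(\ell)Z(\ell')$ a.s. Similarly $Z=1$ on the trivial loop. If $\tilde\ell$ arises from $\ell$ by interchanging two consecutive subloops, based at any point, then $V(\ell\ell)=V(\ell\tilde\ell)=V(\tilde\ell\tilde\ell)$, and so $Z(\ell)=Z(\tilde\ell)$ a.s.

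Put $B_y=Z(\sigma_{oy}\sigma_{yo})$. By \eqref{eq:harnack} and Proposition \ref{prop:deF}(b) we have $|\log B_y|\le2\rho(o,y)$. For a path $\gamma$ from $x$ to $y$ define
\[
z(\gamma)=Z(\sigma_{ox}\gamma\sigma_{yo})/B_y .
\]
Then $z$ is continuous in every $L^p$, $z(\sigma_{oy})=1$, and $z=Z$ on loops at $o$. In particular (F3) holds.

Let $\gamma'$ lead from $y$ to $w$, and put $\alpha=\sigma_{ox}\gamma$, $\beta=\gamma'\sigma_{wo}$, $\alpha'=\sigma_{oy}$ and $\beta'=\sigma_{yo}$. Interchanging the loops $\beta\alpha'$ and $\beta'\alpha'$ at $y$ turns
\[
(\alpha\beta)(\alpha'\beta')(\alpha'\beta')\quad\text{into}\quad(\alpha\beta')(\alpha'\beta)(\alpha'\beta').
\]
Since $Z(\alpha'\beta')=B_y>0$, we obtain $Z(\alpha\beta)B_y=Z(\alpha\beta')Z(\alpha'\beta)$. This is the identity $z(\gamma\gamma')=z(\gamma)z(\gamma')$.

Finally let $G(x)=\int z(\beta)P_x(d\beta)$. By \eqref{eq:return} and Tonelli's theorem,
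\[
V(\alpha)=\int\E[z(\alpha)z(\beta)]\,P_x(d\beta)=\E[z(\alpha)G(x)].
\]
Taking $\alpha=s\sigma_{ox}$, the bound on $G(x)$ follows from \eqref{eq:harnack} and (F3).
\end{proof}

\section{The characterization -- the discrete time case}\label{sec:disc}

In this section a path is a finite sequence in $\Delta$. A strategy is an arbitrary map $\pi$ from histories to $\bar\Delta$. If $\alpha$ ends at $x$ and $(x,y)$ denotes the step from $x$ to $y$, the wealth satisfies
\[
V(\alpha\,(x,y))=V(\alpha)\,\langle\pi(\alpha),y/x\rangle .
\]
This implies \eqref{eq:harnack}, and it shows that $V$ determines $\pi$.

Let $\Pi=\bar\Delta^{\Delta}$ be the set of all portfolio maps $p:\Delta\to\bar\Delta$. It is compact in the product topology. For a path $\gamma=(x_0,\dots,x_T)$ put
\[
V^p(\gamma)=\prod_{t<T}\langle p(x_t),x_{t+1}/x_t\rangle,
\]
which is continuous in $p$. A \emph{prior} is a Radon probability measure $\nu$ on $\Pi$, and its \emph{universal portfolio} is the strategy with $V=\int V^p\,\nu(dp)$. Following \cite{PW16}, $p$ is \emph{concavely generated} if $\langle p(x),y/x\rangle\ge\Phi(y)/\Phi(x)$ for all $x,y$ and some positive concave function $\Phi$.

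\begin{theorem}\label{th:discrete}
\begin{enumerate}
\item[(a)] A strategy that is $\kappa$-capped for some $\kappa<1$ is exchangeable if and only if it is a universal portfolio. Its prior is then unique.
\item[(b)] In this case it never loses on loops if and only if the prior is carried by the concavely generated maps.
\item[(c)] The universal portfolios, capped or not, are exactly the pointwise limits of exchangeable strategies each of which is $\kappa$-capped for some $\kappa<1$. Not every exchangeable strategy is a universal portfolio.
\end{enumerate}
\end{theorem}

The universal portfolios over the Lipschitz classes $\mathcal L^M$ of \cite{CSW19} satisfy the cap in (a), since their weights are bounded away from zero.

\begin{proof}
Every universal portfolio is exchangeable, because every $V^p$ is. Let now $V$ be exchangeable and $\kappa$-capped with $\kappa<1$. Let $S$ be the set of points of $\Delta$ with coordinates in a given countable subfield of $\R$ that contains the coordinates of $o$.

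\emph{Step 1: return measures.} Put $y_{i,n}=e_i+2^{-n}(o-e_i)\in S$. From $x\in S\setminus\{o\}$, jump to one of $y_{1,n},\dots,y_{d,n}$, with mean $x$; this is possible for large $n\ge1$. From $y_{i,n}$, jump to $o$ with probability $q_n=1/(2^{n+1}-1)$, and to $y_{i,n+1}$ otherwise. Stop on reaching $o$. This walk is a martingale. Let $P_x$ be its law restricted to the event that $o$ is reached, and let $P_o$ be the unit mass at the trivial path.

Start the walk after a history $\alpha$. The wealth divided by $V(\alpha)$ is a positive martingale and defines a new law for the walk. Under this law the step from $y_{i,n}$ to $o$ has conditional probability
\[
q_n\langle\pi,o/y_{i,n}\rangle\ge q_n2^n(1-\pi^i)\ge(1-\kappa)/2
\]
for all large $n$. Hence $o$ is reached almost surely, which is the first identity in \eqref{eq:return}.

Given a loop $\ell=(x_0,\dots,x_T)$ at $o$ in $S$, take a small rational $\varepsilon>0$. Move from $x_t$ to $x_{t+1}$ with probability $\varepsilon$, and otherwise to $x_t-\frac{\varepsilon}{1-\varepsilon}(x_{t+1}-x_t)\in S$. After the first move of the second kind, return to $o$ as above. These steps are again martingale steps. We thus get a measure $P^\ell$ on loops which charges $\ell$ and satisfies the second identity in \eqref{eq:return}. Let $P$ be a convex combination of all the $P^\ell$ with positive coefficients.

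\emph{Step 2: existence of a prior.} By Lemma \ref{lem:fact} there is a factorization on $S$. Put $N_x(y)=z((x,y))G(y)$. By \eqref{eq:key},
\[
\E[z(s)N_x(y)]=V(s\sigma_{ox})\langle\pi(s\sigma_{ox}),y/x\rangle .
\]
The right side is linear in $y$, and for $y=x$ it equals $\E[z(s)G(x)]$. Expand $y$ in the basis $y_{1,1},\dots,y_{d,1}$ of $\R^d$ and apply (F3). We find that a.s.\ $N_x$ is the restriction to $S$ of a linear form, and that $N_x(x)=G(x)$. This form is nonnegative on $S$, which is dense in $\bar\Delta$. Therefore
\[
z((x,y))\,G(y)/G(x)=\langle p(x),y/x\rangle
\]
for a random $p(x)\in\bar\Delta$. Multiplying along a history and using (F2) gives $V(\alpha)=\E V^p(\alpha)$ for all histories in $S$. Extend $p$ by $p(x)=x$ outside $S$; its law is a prior.

Thus the priors which represent $V$ on $S$ form a nonempty weak$^*$ closed set. The sets $S$ are directed by inclusion and cover $\Delta$. By compactness some prior $\nu$ represents $V$ on all histories.

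\emph{Step 3: uniqueness.} Let $\nu$ be any prior representing $V$. For each $p$ we have $\int V^p(\beta)P_x(d\beta)\le1$, by the martingale property. The first identity in \eqref{eq:return} forces equality for $\nu$-a.e.\ $p$. Hence, for histories $\alpha_j$ ending at $x_j$,
\[
\int\prod_{j=1}^kV^p(\alpha_j)\,\nu(dp)=\int V(\alpha_1\beta_1\cdots\alpha_k\beta_k)\prod_{j=1}^kP_{x_j}(d\beta_j).
\]
The functions $p\mapsto V^p(\alpha)$ separate the points of $\Pi$. By the Stone--Weierstrass theorem $V$ determines $\nu$. This proves (a).

\emph{Step 4: proof of {\rm(b)}.} By \cite{PW16}, $p$ is concavely generated if and only if $V^p(\ell)\ge1$ for all loops $\ell$. (For the ``if'' part, let $\Phi(y)$ be the infimum of $V^p(\alpha)$ over the nontrivial histories ending at $y$.) So a prior carried by such maps never loses on loops.

Conversely, suppose that $V$ never loses on loops. Then \eqref{eq:key} and (F3) give $V^p(\ell)=z(\ell)\ge1$ a.s.\ for all loops in $S$. These are closed conditions on the prior, so they can be included in the compactness argument of Step 2. Thus each closed set $\{p:V^p(\ell)\ge1\}$ has full $\nu$-measure. Since $\nu$ is Radon, so does their intersection.

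\emph{Step 5: proof of {\rm(c)}.} By compactness of the set of priors, pointwise limits of universal portfolios are universal portfolios. Conversely, replacing $p$ by $(1-\varepsilon)p+\varepsilon(1/d,\dots,1/d)$ approximates any universal portfolio by capped ones.

For the last claim let $h(x)=(2-|x|^2)/(2-|o|^2)$, and let
\[
V(x_0,\dots,x_T)=1+\sum_{t<T}\langle\nabla h(x_t),x_{t+1}-x_t\rangle
\]
be the additively generated wealth \cite{KR17}. By concavity $V\ge h(x_T)$, and this remains true when $x_T$ is a vertex. So the strategy is long-only, and it is clearly exchangeable. For a nonconstant loop $\ell$ at $o$ we have $V(\ell)=1+b$ and $V(\ell\ell)=1+2b$ with $b>0$. But by Jensen's inequality every universal portfolio satisfies
\begin{equation}\label{eq:jensen}
V(\ell)^2\le V(\ell\ell). \qedhere
\end{equation}
\end{proof}

\section{The characterization -- the continuous time case}\label{sec:cont}

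\subsection{Robust strategies and universal portfolios}\label{sec:def}

Let $\Sy$ be the space of symmetric $d\times d$ matrices whose rows sum to zero, and let $\Sy_+$ be its positive semidefinite cone. A \emph{path} of duration $T\ge0$ is a pair $\gamma=(x,A)$ of continuous functions $x:[0,T]\to\Delta$ and $A:[0,T]\to\Sy$, with $A_0=0$ and with increments of $A$ in $\Sy_+$. The distance between two paths is
\[
|T-T'|+\sup_{t\ge0}\big(|x_{t\wedge T}-x'_{t\wedge T'}|+|A_{t\wedge T}-A'_{t\wedge T'}|\big).
\]
Start points, endpoints and loops refer to $x$. In a concatenation the increments of $A$ are added. A path is \emph{calm} if $A=0$, and $\sigma_{xy}$ is the calm straight path of unit speed. The \emph{occupation measure} of $\gamma$ is $O_\gamma=\int_0^T\delta_{x_t}\,dA_t$.

For a continuous semimartingale $X$ in $\Delta$, we write $X_{[0,t]}$ for the path $(X,[X])$ on $[0,t]$. In a general path $A$ need not be the quadratic variation of $x$. This only amounts to taking a closure: by Lemma \ref{lem:support} below, every path is a limit of martingale paths.

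\begin{definition}\label{def:strategy}
A \emph{robust strategy} is a pair of continuous maps $\pi$ and $V$ from histories to $\bar\Delta$ and $(0,\infty)$, with $V=1$ on the trivial history, such that
\[
\frac{dV(\mu_{[0,t]})}{V(\mu_{[0,t]})}=\sum_{i=1}^d\pi^i(\mu_{[0,t]})\frac{d\mu^i_t}{\mu^i_t}
\]
for every continuous semimartingale $\mu$ in $\Delta$ with $\mu_0=o$. It \emph{has a master formula} if $V(\alpha)$ depends only on $O_\alpha$ and the endpoint of $\alpha$.
\end{definition}

The self-financing condition holds in particular if it holds pathwise, in the sense of F\"ollmer \cite{Fo81,SSV18}, along every refining sequence of partitions.

\begin{definition}\label{def:rgf}
A \emph{random generating function} is a jointly measurable random field $G:\Delta\to(0,\infty)$ for which there is a jointly measurable random field $\Theta:\Delta\to\Sy$ such that the following hold.
\begin{enumerate}
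\item[(G1)] $G(o)=1$ and $|\log G(x)-\log G(y)|\le\rho(x,y)$ for all $x,y$.
\item[(G2)] $\Theta$ is continuous in probability, and $\E\exp\tr(\Theta(x)a)$ is locally bounded in $(x,a)\in\Delta\times\Sy_+$.
\item[(G3)] For each line $r\mapsto y+ru$ in $\Delta$, almost surely $g(r)=G(y+ru)$ has a locally absolutely continuous derivative, and
\[
g''(r)=-2g(r)\,u^\top\Theta(y+ru)u\quad\text{for a.e. }r .
\]
\end{enumerate}
The law $\nu$ of $G$ on $C(\Delta)$ is called a \emph{prior}.
\end{definition}

Thus $\Theta=-D^2G/(2G)$, with derivatives taken along the simplex. By (G3), Fubini's theorem and continuity in probability, each $\Theta(x)$ is a.s.\ determined by $G$. For a history $\alpha=(x,A)$ of duration $T$, Fernholz's formulas read
\begin{align*}
V^G(\alpha)&=G(x_T)\exp\langle\Theta,O_\alpha\rangle,\qquad \langle\Theta,O_\alpha\rangle=\int_0^T\tr(\Theta(x_t)\,dA_t),\\
(\pi^G(y))^i&=y^i\big(1+D_{e_i-y}\log G(y)\big).
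\end{align*}
By (G2), the positive part of the integrand in $\langle\Theta,O_\alpha\rangle$ is a.s.\ integrable. So the integral is defined in $[-\infty,\infty)$, and by disintegration it depends on $\alpha$ only through $O_\alpha$. A robust strategy is a \emph{universal portfolio} if $V(\alpha)=\E V^G(\alpha)$ for all histories $\alpha$ and some random generating function $G$.

Conversely, consider any probability measure on normalized positive $C^2$ functions that generate long-only portfolios and whose Hessians are bounded on compact sets, uniformly in $G$. It satisfies (G1)--(G3). By the master formula, dominated convergence and the stochastic Fubini theorem, its mixture is a robust strategy. This covers the mixtures over the classes $\mathcal G^{M,\alpha}$ of \cite{CSW19}.

\begin{theorem}\label{th:main}
For a $\frac12$-capped robust strategy the following are equivalent:
\begin{enumerate}
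\item[(i)] it is exchangeable;
\item[(ii)] it has a master formula;
\item[(iii)] it is a universal portfolio.
\end{enumerate}
In this case the prior is unique, $\pi^G(x)\in\bar\Delta$ a.s.\ for each $x$, and
\begin{equation}\label{eq:weights}
\pi(\alpha)=\frac{\E[\pi^G(x)V^G(\alpha)]}{\E[V^G(\alpha)]}\qquad\text{for $\alpha$ ending at $x$.}
\end{equation}
\end{theorem}

\subsection{Construction of return measures}
Throughout, $(\pi,V)$ is a robust strategy.

\begin{lemma}\label{lem:support}
Let $\gamma$ be a path of duration $T$ and let $\varepsilon>0$. There is a continuous martingale $Y$, with the same start point, with values in a compact subset of $\Delta$ and with $[Y]_T$ bounded, such that $Y_{[0,T]}$ is within $\varepsilon$ of $\gamma$ with positive probability.
\end{lemma}

\begin{proof}
Write $\gamma=(x,A)$. Approximate $A$ uniformly by a piecewise linear $A'$ whose slopes are positive definite on the tangent space of $\Delta$. The Gaussian martingale with quadratic variation $A'$ stays uniformly close to $x$ with positive probability, by the support theorem for Wiener measure. Stop it when it leaves a compact neighbourhood of the range of $x$.
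\end{proof}

\begin{lemma}\label{lem:restart}
Let $\alpha$ be a history ending at $x$, and let $X$ be a continuous semimartingale in $\Delta$ starting at $x$. Then, with $\xi_t=\pi(\alpha X_{[0,t]})/X_t$,
\begin{equation}\label{eq:restart}
\log\frac{V(\alpha X_{[0,t]})}{V(\alpha)}=\int_0^t\xi^\top dX-\frac12\int_0^t\xi^\top d[X]\,\xi .
\end{equation}
\end{lemma}

\begin{proof}
Take $Y$ from Lemma \ref{lem:support} for $\alpha$, independent of $X$. Let $\mu$ follow $Y$, then move linearly to $x$ in time $\varepsilon$, and then follow $X$. This is a semimartingale. Along a subsequence of partitions the Riemann sums of the self-financing integral converge a.s. By Fubini's theorem, \eqref{eq:restart} therefore holds with $\alpha$ replaced by almost every realization of the first two parts of $\mu$.

Letting $\varepsilon\to0$, we find histories $\alpha_k\to\alpha$, ending at $x$, for which \eqref{eq:restart} holds. The corresponding integrands converge pointwise and are dominated by $1/X$. The dominated convergence theorem for stochastic integrals gives the claim.
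\end{proof}

Applied to a deterministic segment, the lemma yields \eqref{eq:harnack}.

By \emph{Brownian motion on a segment} $\{y+ru:a\le r\le b\}$ we mean $X=y+Bu$, where $B$ is a real Brownian motion started in $[a,b]$ and stopped at its exit time $\tau$ from $(a,b)$.

\begin{lemma}\label{lem:segment}
Let $X$ be Brownian motion on a compact segment in $\Delta$, started at the endpoint of $\alpha$. Then $V(\alpha X_{[0,t\wedge\tau]})$ is a uniformly integrable martingale.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:restart}, $M_t=V(\alpha X_{[0,t\wedge\tau]})/V(\alpha)$ is the stochastic exponential of an integral with respect to $B$ with bounded integrand. So it is a martingale. By Girsanov's theorem, the expectation of $M_t1_{\{\tau>t\}}$ is the probability that a Brownian motion with bounded drift stays in $(a,b)$ up to time $t$. This probability decays exponentially, since a large Brownian increment over a unit time interval forces an exit. Hence $M_\tau$ has mean one.
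\end{proof}

\begin{proposition}\label{prop:return}
A $\frac12$-capped robust strategy has return measures.
\end{proposition}

\begin{proof}
\emph{The measures $P_x$.} Let $P_o$ be the unit mass at the trivial path. For $x\ne o$ put $\theta=1-\min_jx^j/o^j\in(0,1)$. Then $x$ lies in the compact simplex $K=(1-\theta)o+\theta\bar\Delta\subset\Delta$. We move in two phases.

As long as the current point has at least two nonzero barycentric coordinates in $K$, let $i<j$ be the first two. Run Brownian motion in the direction $e_i-e_j$ until one of these two coordinates vanishes. After at most $d-1$ steps we are at a vertex $(1-\theta)o+\theta e_i$ of $K$.

In the second phase let $X=e_i+R(o-e_i)$, where $R$ is a Brownian motion started at $1-\theta$ and stopped on hitting $0$ or $1$. Let $P_x$ be the law of the whole path, restricted to the event that $R$ hits $1$ first.

The construction is Borel in $x$. For fixed $x$ it uses only finitely many lines. As $x\to o$ we have $\theta\to0$, and Brownian scaling shows that
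\begin{equation}\label{eq:short}
P_x(N)\to1\quad\text{for each neighbourhood $N$ of the trivial path at $o$.}
\end{equation}

By Lemma \ref{lem:segment}, each step of the first phase preserves the expected wealth. In the second phase, stop $R$ on leaving $(\varepsilon,1)$, and let $Q$ be the measure whose density is the ratio of final to initial wealth. By monotone convergence, the first identity in \eqref{eq:return} follows once we show that $Q(R\text{ hits }\varepsilon\text{ first})\to0$ as $\varepsilon\to0$.

We have $X^j=Ro^j$ for $j\ne i$, and $X^i\ge o^i$. So under $Q$ the drift of $R$ is
\[
\frac{1-\pi^i}{R}-\frac{\pi^i(1-o^i)}{X^i}\ \ge\ \frac1{2R}-C,\qquad C=\frac1{2\eta}+\frac1{o^i}.
\]
Here we used that $R\le\eta$ implies $X^i\ge1-\eta$, and hence $\pi^i\le\frac12$. The function $\psi(r)=\int_r^1e^{2Cv}v^{-1}dv$ is decreasing and satisfies $\frac12\psi''+(\frac1{2r}-C)\psi'=0$. Therefore $\psi(R)$ is a $Q$-supermartingale, and
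\[
Q(R\text{ hits }\varepsilon\text{ first})\le\psi(1-\theta)/\psi(\varepsilon)\to0 .
\]

\emph{The measure $P$.} Let $(\ell_j,\varepsilon_j)_{j\ge1}$ enumerate all pairs formed from a countable dense set of loops at $o$ and the numbers $1/m$. Run the martingale of Lemma \ref{lem:support} for $(\ell_j,\varepsilon_j)$, and continue from its endpoint $x$ with $P_x$. This defines a measure $P^j$ on loops at $o$. It satisfies the second identity in \eqref{eq:return}, by Lemma \ref{lem:restart}, Novikov's condition and the first identity. By \eqref{eq:short} and the continuity of concatenation, $P=\sum_j2^{-j}P^j$ has full support.
\end{proof}

\subsection{Identification of the factors}
The next proposition does not use the cap.

\begin{proposition}\label{prop:ident}
Let $(z,G)$ be a factorization of a robust strategy. Then $G$ has a version which is a random generating function, and
\begin{equation}\label{eq:z}
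z(\gamma)=\exp\langle\Theta,O_\gamma\rangle\quad\text{a.s., for every path }\gamma .
\end{equation}
In particular the strategy is a universal portfolio. Moreover \eqref{eq:weights} holds, and $\pi^G(x)\in\bar\Delta$ a.s.\ for each $x$.
\end{proposition}

\begin{proof}
All identities between random variables are meant almost surely.

\emph{Step 1: speed is irrelevant.} A \emph{pause} is a calm constant path. By Lemma \ref{lem:restart}, appending a pause to a history does not change $V$. So $z=1$ on pauses, by \eqref{eq:key} and (F3). In the same way \eqref{eq:harnack} gives
\begin{equation}\label{eq:zseg}
e^{-\rho(x,y)}G(x)\le z(\sigma_{xy})G(y)\le e^{\rho(x,y)}G(x),
\end{equation}
and in particular $z(\sigma_{xy})>0$.

Let $\gamma^{(N)}$ be the path $\gamma$ run $N>1$ times faster. Cut $\gamma$ into $m$ pieces of equal duration. Run each piece $N$ times faster, and fill the time saved with a pause. The resulting paths converge to $\gamma$ as $m\to\infty$, and on each of them $z$ equals $z(\gamma^{(N)})$. By continuity $z(\gamma^{(N)})=z(\gamma)$. Hence $z$ is invariant under piecewise constant changes of speed.

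\emph{Step 2: $z=1$ on calm paths.} We use the following observation twice. Let $\gamma$ be a path with $z(\gamma)>0$, and let $Y$ be a random variable. Suppose that, for each $\delta>0$, we can write $Y=\prod_jz(\ell_j)$ with finitely many calm loops $\ell_j$ of diameter at most $\delta$, each based at a point visited by $\gamma$. Then $Y=1$. To see this, speed the loops up so that their total duration is at most $\delta$, and insert them into $\gamma$. On the new path $z$ equals $z(\gamma)Y$, and this path converges to $\gamma$ as $\delta\to0$.

First take $\gamma=\sigma_{xy}$ and $Y=z(\sigma_{xy})z(\sigma_{yx})$. Subdividing the segment writes $Y$ as a product over short back-and-forth loops. Hence
\begin{equation}\label{eq:back}
z(\sigma_{xy})z(\sigma_{yx})=1 .
\end{equation}
It follows that $z(\gamma)z(\bar\gamma)=1$ for each calm polygonal path $\gamma$, where $\bar\gamma$ is its reversal. By continuity this holds for all calm paths. So $z>0$ on calm paths.

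Next let $\gamma$ be a calm Peano curve filling the possibly degenerate triangle with vertices $o,x,y$, and let $Y=z(\sigma_{ox}\sigma_{xy}\sigma_{yo})$. Subdivide the triangle into $m^2$ small ones and orient their boundaries coherently. By \eqref{eq:back} the interior edges cancel, so $Y$ is the product of the values of $z$ on the small boundaries. Hence $Y=1$. Since $z(\sigma_{ox})=1$ and, by \eqref{eq:back}, $z(\sigma_{yo})=1$, we get $z(\sigma_{xy})=1$. By Step 1 and continuity, $z=1$ on all calm paths.

Now \eqref{eq:zseg} shows that $G$ has a continuous version satisfying (G1). We use this version from here on.

\emph{Step 3: the field $\Theta$.} For $y\in\Delta$ and $a\in\Sy_+$, let $v_{y,a}$ be the loop of duration one with $x_t=y$ and $A_t=ta$. By Step 1, $z(v_{y,a})=z(v_{y,a/m})^m$. Since $z(v_{y,a/m})\to1$ in probability, it follows that $z(v_{y,a})>0$.

Concatenate $m$ copies of $v_{y,a/m}v_{y,b/m}$ and speed the result up to duration one. These paths converge to $v_{y,a+b}$, and so $z(v_{y,a+b})=z(v_{y,a})z(v_{y,b})$. Thus $\log z(v_{y,a})$ is additive in $a$ and continuous in probability in $(y,a)$. Choose a basis of $\Sy$ in $\Sy_+$, and define $\Theta(y)\in\Sy$ by requiring
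\[
\log z(v_{y,a})=\tr(\Theta(y)a)
\]
for $a$ in this basis. The identity extends by additivity to those $a\in\Sy_+$ with rational coordinates, and by continuity to all of $\Sy_+$. Property (G2) follows from (F1). We choose a jointly measurable version of $\Theta$.

\emph{Step 4: proof of \eqref{eq:z}.} Let $\gamma=(x,A)$ have duration $T$ and $\Lambda=\tr A_T>0$. Write $dA_t=a_t\,\lambda(dt)$, where $\lambda=d\tr A$, $a_t\in\Sy_+$ and $\tr a_t=1$. On an auxiliary probability space let $t_1,t_2,\dots$ be i.i.d.\ with law $\lambda/\Lambda$. Form $\gamma_m$ from the calm path $(x,0)$ as follows: for each $j\le m$ insert at time $t_j$ the loop $v_{x_{t_j},\,\Lambda a_{t_j}/m}$, sped up to duration $m^{-2}$.

For almost every sample, $\frac\Lambda m\sum_{j\le m}a_{t_j}1_{\{t_j\le t\}}\to A_t$ for all rational $t$ and for $t=T$. The convergence is uniform, because these functions are monotone and $A$ is continuous. So $\gamma_m\to\gamma$, and $z(\gamma_m)\to z(\gamma)$ in probability. On the other hand, Steps 1--3 give
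\[
\log z(\gamma_m)=\frac\Lambda m\sum_{j\le m}\tr\big(\Theta(x_{t_j})a_{t_j}\big).
\]
For almost every realization of $\Theta$, the summands have an integrable positive part. By the strong law the right side converges to $\langle\Theta,O_\gamma\rangle\in[-\infty,\infty)$ for almost every sample. By Fubini's theorem we can fix one sample for which both limits hold. This proves \eqref{eq:z}.

\emph{Step 5: proof of {\rm(G3)}.} Fix a line, let $J=\{r:y+ru\in\Delta\}$, and put
\[
g(r)=G(y+ru),\qquad q(r)=u^\top\Theta(y+ru)u .
\]
By (G2), $q^+\in L^1_{\rm loc}(J)$ a.s. For $a<r<b$ in $J$, let $E_r$ denote expectation over a Brownian motion $B$ started at $r$, with exit time $\tau$ from $(a,b)$. Define
\[
K_t=\int_t^\tau q(B_{t'})\,dt',\qquad h(r)=E_r\big[g(B_\tau)e^{K_0}\big].
\]
Apply Lemma \ref{lem:segment} after the history $s\sigma_{o,y+ru}$. With \eqref{eq:key} and \eqref{eq:z} it gives $\E[z(s)g(r)]=\E[z(s)h(r)]$ for all loops $s$ at $o$. By (F3), $g(r)=h(r)$ a.s. Hence almost every realization of $(g,q)$ has the property that $h=g$ a.e.\ on $(a,b)$, for all rational $a<b$ in $J$. Fix such a realization with $q^+\in L^1_{\rm loc}(J)$.

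If $K_{t_0}>-\infty$, then
\begin{equation}\label{eq:duhamel}
\int_{t_0}^\tau q(B_t)e^{K_t}\,dt=e^{K_{t_0}}-1\ge-1 .
\end{equation}
Let $t_0$ decrease to the infimum of such times. Since $e^{K_t}=0$ before that time, we obtain
\[
\int_0^\tau q^-(B_t)e^{K_t}\,dt\le1+\int_0^\tau q^+(B_t)e^{K_t}\,dt .
\]
Multiply by $g(B_\tau)$, take expectations, and use the Markov property together with $h=g$ a.e. With $\Gamma$ the Green function of $\frac12\frac{d^2}{dr^2}$ on $(a,b)$, this gives
\[
\int_a^b\Gamma(r,r')\,q^-(r')g(r')\,dr'\le\max_{[a,b]}g+\int_a^b\Gamma(r,r')\,q^+(r')g(r')\,dr'<\infty .
\]
Since $g$ is positive and continuous and $a,b$ are arbitrary, $q\in L^1_{\rm loc}(J)$. So $K_0$ is finite and we may take $t_0=0$ in \eqref{eq:duhamel}. The same computation now yields
\[
g(r)=E_r[g(B_\tau)]+\int_a^b\Gamma(r,r')\,q(r')g(r')\,dr'
\]
for a.e.\ $r$, and by continuity for all $r\in(a,b)$. The first term is affine in $r$. Hence $g'$ is absolutely continuous and $g''=-2qg$.

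\emph{Step 6: the weights.} Let $\alpha$ end at $x$ and put $u=e_i-x$. By (F2) and Step 2,
\[
V(\alpha\sigma_{x,x+ru})=\E[z(\alpha)G(x+ru)].
\]
Differentiate at $r=0+$, using Lemma \ref{lem:restart} on the left and (G1), (G3) on the right. We get
\[
V(\alpha)\big(\pi^i(\alpha)/x^i-1\big)=\E[z(\alpha)D_uG(x)],
\]
which is \eqref{eq:weights}. Take $\alpha=s\sigma_{ox}$ in \eqref{eq:weights} and apply (F3). It follows that the components of $\pi^G(x)$ are nonnegative and sum to one.
\end{proof}

\subsection{Proof of the main theorem and consequences}

\begin{proof}[Proof of Theorem \ref{th:main}]
The formula for $V^G$ shows that (iii) implies (ii). Interchanging loops changes neither the endpoint nor the occupation measure, so (ii) implies (i). If (i) holds, then Proposition \ref{prop:return}, Lemma \ref{lem:fact} and Proposition \ref{prop:ident} give (iii) and the assertions about the weights.

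For uniqueness, let $(G,\Theta)$ be any random generating function representing $V$, and fix $x$. Almost surely, (G3) holds on the finitely many lines used in the construction of $P_x$. For such a realization, the It\^o--Tanaka formula shows that $G(X_t)\exp\langle\Theta,O_{X_{[0,t]}}\rangle$ is a positive local martingale along the process $X$ of that construction. By Fatou's lemma and $G(o)=1$,
\[
G(x)\ge\int\exp\langle\Theta,O_\beta\rangle\,P_x(d\beta).
\]
The two sides have expectations $V(\sigma_{ox})$ and $\int V(\sigma_{ox}\beta)P_x(d\beta)$, which agree by \eqref{eq:return}. So equality holds a.s. Consequently
\begin{equation}\label{eq:moments}
\E[G(x_1)\cdots G(x_k)]=\int V(\sigma_{ox_1}\beta_1\cdots\sigma_{ox_k}\beta_k)\prod_{j=1}^kP_{x_j}(d\beta_j).
\end{equation}
The variables $G(x)$ are bounded, so these moments determine the prior.
\end{proof}

Formula \eqref{eq:moments} recovers the prior from the wealth. Many properties of the prior can be read off more directly. For a loop $s$ at $o$ define
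\[
G_s(y)=V(s\sigma_{oy})/V(s),
\]
the response of the wealth to a calm move from $o$ to $y$ after the history $s$.

\begin{corollary}\label{cor:prior}
Consider an exchangeable, $\frac12$-capped robust strategy, with prior $\nu$.
\begin{enumerate}
\item[(a)] The prior is carried by concave functions if and only if the strategy never loses on loops.
\item[(b)] Let $\mathcal C\subset C(\Delta)$ be convex and closed under locally uniform convergence. Then $\nu(\mathcal C)=1$ if and only if $G_s\in\mathcal C$ for all loops $s$ at $o$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $(z,G)$ be the factorization used above.

(a) If the strategy never loses on loops, then $z(v_{y,a})\ge1$ by \eqref{eq:key} and (F3). So $\Theta(y)\in\Sy_+$ a.s.\ for each $y$. By (G3), $G$ is a.s.\ concave on a countable dense family of lines, and hence concave. Conversely, if $G$ is concave, then (G3) and continuity in probability give $\Theta(y)\in\Sy_+$ a.s.\ for each $y$. Then $z\ge1$ by \eqref{eq:z}, and (F2) shows that no loop loses.

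(b) We have $G_s=\E[z(s)G]/\E[z(s)]$. The space $C(\Delta)$ is a separable Fr\'echet space, so $\mathcal C$ is a countable intersection of closed half-spaces $\{\phi\le c\}$. Each $\phi(G)$ is bounded, by (G1). By (F3), $\phi(G)\le c$ a.s.\ if and only if $\phi(G_s)\le c$ for all $s$.
\end{proof}

Part (b) applies, for example, to bounds on H\"older norms. It leads to Cover's theorem for a strategy about which only symmetry, the cap and regularity are assumed.

\begin{corollary}\label{cor:cover}
In the setting of Corollary \ref{cor:prior}, suppose that for some $\delta\in(0,1]$ the functions $G_s$ are bounded in $C^{2,\delta}$ on each compact subset of $\Delta$, uniformly in $s$. Then $\nu$ is carried by $C^{2,\delta}$ functions. If $(x_t,A_t)_{t\ge0}$ starts at $o$, stays in a compact subset of $\Delta$ and satisfies $\tr A_T=O(T)$, then along this path
\[
\lim_{T\to\infty}\frac1T\Big(\max_{G\in\supp\nu}\log V^G_T-\log V_T\Big)=0 .
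\]
\end{corollary}

\begin{proof}
By Corollary \ref{cor:prior}(b), the functions in $\supp\nu$ satisfy the same bounds. So $\supp\nu$ is compact for locally uniform convergence of two derivatives. We now argue as in \cite[Section 4]{CSW19}. The maps $G\mapsto T^{-1}\log V_T^G$, $T\ge1$, are equicontinuous on $\supp\nu$. Balls of a fixed radius centred in $\supp\nu$ have $\nu$-measure bounded below. Integrating over a small ball around the maximizer gives the claim.
\end{proof}

The next corollary needs neither exchangeability nor a cap.

\begin{corollary}\label{cor:maps}
Let $p:\Delta\to\bar\Delta$ be continuous. There is a robust strategy whose weights are $p(x)$ after every history ending at $x$ if and only if $p=\pi^G$ for a positive function $G\in C^2(\Delta)$.
\end{corollary}

\begin{proof}
Sufficiency is the master formula. For necessity, let $\alpha$ and $\alpha'$ end at the same point. By Lemma \ref{lem:restart},
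\[
V(\alpha\gamma)/V(\alpha)=V(\alpha'\gamma)/V(\alpha')
\]
for almost every path $\gamma$ of each semimartingale started there. By Lemma \ref{lem:support} and continuity, this holds for all $\gamma$. The common value $w(\gamma)$ is continuous and multiplicative. Put $G(x)=w(\sigma_{ox})$, and $z(\gamma)=w(\gamma)G(x)/G(y)$ for $\gamma$ from $x$ to $y$. This is a factorization on a one-point probability space. By Proposition \ref{prop:ident}, $p=\pi^G$ and $\Theta$ is continuous. By (G3) the distributional Hessian of $G$ is the continuous function $-2G\Theta$, so $G\in C^2$.
\end{proof}

\subsection{The role of the cap}

\begin{proposition}\label{prop:sharp}
For each $d\ge2$ and $\kappa\in(\frac12,1)$ there is a $\kappa$-capped robust strategy which has a master formula but is not a universal portfolio.
\end{proposition}

\begin{proof}
Let $\chi:[0,1)\to[0,1]$ be smooth and nondecreasing, with $\chi=0$ on $[0,\frac23]$ and $\chi=1$ on $[\frac34,1)$. Define $\phi$, $k$ and $b$ by $\phi(0)=k(0)=0$ and
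\[
\phi'(r)=-\frac{(1-\kappa)\chi(r)}{1-r},\qquad k'=\chi e^{-2\phi},\qquad b=\tfrac12k''+\phi'k'=\tfrac12\chi'e^{-2\phi}\ge0 .
\]
Near $r=1$, $k'(r)$ is a constant multiple of $(1-r)^{-2(1-\kappa)}$. Since $\kappa>\frac12$, both $k$ and $(1-r)k'(r)$ are bounded.

Let $G(x)$ be the multiple of $\exp\sum_i\phi(x^i)$ with $G(o)=1$. For a large constant $C$ put
\[
H_T=C-k(x^1_T)+\int_0^Tb(x^1_t)\,dA^{11}_t,\qquad V=V^GH_T/H_0 .
\]
Then $V$ is positive and continuous, and it has a master formula.

Along a semimartingale,
\[
\frac{dV^G}{V^G}=\sum_i\phi'(\mu^i)\,d\mu^i,\qquad dH=-k'(\mu^1)\,d\mu^1+(\phi'k')(\mu^1)\,d[\mu^1].
\]
At most one market weight exceeds $\frac23$. Hence $d[\log V^G,H]=-(\phi'k')(\mu^1)\,d[\mu^1]$, and the product rule gives
\[
\frac{dV}{V}=\sum_i\phi'(\mu^i)\,d\mu^i-\frac{k'(\mu^1)}{H}\,d\mu^1 .
\]
So $V$ is self-financing. Its weights are $\pi=x$ if all $x^i\le\frac23$. If $x^i=r>\frac23$, they are
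\[
\pi^i=r\big(1-(1-r)\zeta\big),\qquad\pi^j=x^j(1+r\zeta)\quad(j\ne i),
\]
where $\zeta=-\phi'(r)+1_{\{i=1\}}k'(r)/H\ge0$. These weights are continuous. For large $C$ we have $(1-r)\zeta\le1$, so they are long-only. For $r\ge\frac34$ we have $(1-r)\zeta\ge1-\kappa$, so $\pi^i\le\kappa$.

Choose $y\in\Delta$ with $b(y^1)>0$ and $a\in\Sy_+$ with $a^{11}>0$, and let $\ell=\sigma_{oy}v_{y,a}\sigma_{yo}$. Then $V(\ell)=c(1+b')$ and $V(\ell\ell)=c^2(1+2b')$ for some $c,b'>0$. This violates \eqref{eq:jensen}, which also holds for universal portfolios in continuous time.
\end{proof}

A universal portfolio need not be capped; the market portfolio is an example. We do not classify the uncapped exchangeable strategies in continuous time. For the portfolios of \cite{CSW19}, however, the cap can be arranged without any effect on a given compact part of the simplex.

\begin{proposition}\label{prop:local}
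Consider the mixture of a probability measure on concave $C^2$ functions with $1/M\le G\le M$ and uniformly bounded Hessians. For each compact $K\subset\Delta$ containing $o$, there is a $\frac12$-capped universal portfolio with the same weights and wealth on all histories in $K$.
\end{proposition}

\begin{proof}
Let $\psi$ be smooth, concave and nondecreasing on $(0,\infty)$, with $\psi(r)=r$ for $r\le\frac12$ and $\psi(r)=1$ for $r\ge2$. Let $F(x)=c(x^1\cdots x^d)^{1/d}$, with $c$ so large that $F>2M$ on $K$. Replace each $G$ by $\tilde G=F\psi(G/F)$.

The function $(v,w)\mapsto w\psi(v/w)$ is concave and nondecreasing in each variable. So $\tilde G$ is positive and concave, and it generates a long-only portfolio. Its Hessian is bounded on compact sets, uniformly in $G$. Near $K$ we have $\tilde G=G$. Near the vertices $F<1/(2M)$, so that $\tilde G=F$ and all weights equal $1/d\le\frac12$. The mixture of the normalized functions $\tilde G$ has the required properties.
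\end{proof}

\appendix
\section{Proof of Proposition \ref{prop:deF}}

\begin{proof}
The measures $Q_k=f_k\,P^{\otimes k}$ form a consistent family of symmetric probability measures. By the theorem of de Finetti, in the form of Hewitt and Savage \cite{HS55}, there is a probability measure $Q$ on the space $\Omega$ of probability measures on $L$ such that $Q_k=\int m^{\otimes k}\,Q(dm)$ for all $k$. We work on $(\Omega,Q)$.

(a) Let $U_\varepsilon(\ell)$ be the ball of radius $\varepsilon$ around $\ell$, and put
\[
Z_\ell^\varepsilon=m(U_\varepsilon(\ell))/P(U_\varepsilon(\ell)).
\]
Then $\E\prod_jZ_{\ell_j}^{\varepsilon_j}$ is the $P^{\otimes k}$-average of $f_k$ over a product of balls. It tends to $f_k(\ell_1,\dots,\ell_k)$ as $\max_j\varepsilon_j\to0$. For even $p$, the binomial expansion therefore gives
\[
\E(Z_\ell^\varepsilon-Z_\ell^{\varepsilon'})^p\to f_p(\ell,\dots,\ell)\sum_{j=0}^p(-1)^j\binom pj=0\qquad(\varepsilon,\varepsilon'\to0).
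\]
So $Z^\varepsilon_\ell$ converges in every $L^p$ to some $Z_\ell\ge0$, and the limits have the stated moments. The same expansion shows that $\E(Z_\ell-Z_{\ell'})^p\to0$ as $\ell'\to\ell$. Being continuous in probability, $Z$ has a jointly measurable version.

(b) Put $m'(U)=\int_UZ_\ell\,P(d\ell)$. If $U$ is compact, then $f_2(\cdot,\ell')\to f_2(\cdot,\ell)$ uniformly on $U$ as $\ell'\to\ell$. Hence
\[
\E[m(U)Z_\ell]=\lim_{\varepsilon\to0}\E[m(U)Z^\varepsilon_\ell]=\int_Uf_2(\ell'',\ell)\,P(d\ell'').
\]
It follows that $\E[m(U)^2]$, $\E[m(U)m'(U)]$ and $\E[m'(U)^2]$ all equal $Q_2(U\times U)$. So $m(U)=m'(U)$ a.s. Both random measures have mean $Q_1$, so this extends to Borel sets $U$ by inner regularity.

Integrating the hypothesis of (b) over $U_1\times\dots\times U_k$ now gives
\[
\E\big[(Y'-Y)\,m(U_1)\cdots m(U_k)\big]\ge0 .
\]
Equip $\Omega\times L^{\mathbb N}$ with the measure $Q(dm)\,m^{\otimes\mathbb N}$. The last inequality says that the integrable variable $Y'-Y$ has a nonnegative integral over every rectangle in $L^{\mathbb N}$. By the monotone class theorem the same holds for every measurable subset of $L^{\mathbb N}$. Almost surely $m$ is the weak limit of the empirical measures of the coordinates. So $\{Y>Y'\}$ coincides a.s.\ with such a subset, and it must be a null set.
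\end{proof}

\begin{thebibliography}{99}

\bibitem{ACLP23} A.~L. Allan, C.~Cuchiero, C.~Liu and D.~J. Pr\"omel. Model-free portfolio theory: a rough path approach. \emph{Math. Finance} 33 (2023), 709--765.

\bibitem{C91} T.~M. Cover. Universal portfolios. \emph{Math. Finance} 1 (1991), 1--29.

\bibitem{CSW19} C.~Cuchiero, W.~Schachermayer and T.-K.~L. Wong. Cover's universal portfolio, stochastic portfolio theory, and the num\'eraire portfolio. \emph{Math. Finance} 29 (2019), 773--803. Notation and section numbers refer to the 2016 version, arXiv:1611.09631.

\bibitem{DS87} P.~L. Davies and D.~N. Shanbhag. A generalization of a theorem of Deny with applications in characterization theory. \emph{Quart. J. Math.} 38 (1987), 13--34.

\bibitem{DF80} P.~Diaconis and D.~Freedman. De Finetti's theorem for Markov chains. \emph{Ann. Probab.} 8 (1980), 115--130.

\bibitem{F02} E.~R. Fernholz. \emph{Stochastic Portfolio Theory}. Springer, 2002.

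\bibitem{FK09} R.~Fernholz and I.~Karatzas. Stochastic portfolio theory: an overview. In \emph{Handbook of Numerical Analysis}, vol.~15, Elsevier, 2009.

\bibitem{Fo81} H.~F\"ollmer. Calcul d'It\^o sans probabilit\'es. In \emph{S\'eminaire de Probabilit\'es XV}, Lecture Notes in Math. 850, Springer, 1981, 143--150.

\bibitem{HS25} X.~Han and A.~Schied. Universal portfolios in continuous time: an approach in pathwise It\^o calculus. arXiv:2504.11881.

\bibitem{HS55} E.~Hewitt and L.~J. Savage. Symmetric measures on Cartesian products. \emph{Trans. Amer. Math. Soc.} 80 (1955), 470--501.

\bibitem{KR17} I.~Karatzas and J.~Ruf. Trading strategies generated by Lyapunov functions. \emph{Finance Stoch.} 21 (2017), 753--787.

\bibitem{PW16} S.~Pal and T.-K.~L. Wong. The geometry of relative arbitrage. \emph{Math. Financ. Econ.} 10 (2016), 263--293.

\bibitem{Re85} P.~Ressel. De Finetti-type theorems: an analytical approach. \emph{Ann. Probab.} 13 (1985), 898--922.

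\bibitem{R03} S.~W.~W. Rolles. How edge-reinforced random walk arises naturally. \emph{Probab. Theory Related Fields} 126 (2003), 243--260.

\bibitem{SSV18} A.~Schied, L.~Speiser and I.~Voloshchenko. Model-free portfolio theory and its functional master formula. \emph{SIAM J. Financial Math.} 9 (2018), 1074--1101.

\bibitem{TD23} V.~Tissot-Daguette. Occupied processes: going with the flow. arXiv:2311.07936.

\bibitem{Wi63} D.~V. Widder. The role of the Appell transformation in the theory of heat conduction. \emph{Trans. Amer. Math. Soc.} 109 (1963), 121--134.

\bibitem{W15o} T.-K.~L. Wong. Optimization of relative arbitrage. \emph{Ann. Finance} 11 (2015), 345--382.

\bibitem{W15u} T.-K.~L. Wong. Universal portfolios in stochastic portfolio theory. arXiv:1510.02808.

\end{thebibliography}

\end{document}
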